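# THE PRICE OF HIDDEN MARKOV DEPENDENCE IN MULTI-STAGE DISTRIBUTIONALLY ROBUST LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-stage distributionally robust models usually assume stagewise independence. We show that, after an inflation that does not depend on the number of stages, they also protect against unknown Markov dependence. The programs considered are convex jointly in the decisions and the data, as are linear programs with fixed recourse and random right-hand sides. The data are functions of a hidden Markov chain with relaxation time at most $\tau$. Their means and covariance bounds are known, and the standardized data have $L^q$ norm at most $R$, where $q>2$ and $R\ge6$. Then the worst-case optimal cost over all such chains is at most the value of the nested mean–covariance model with covariances multiplied by $C_q\tau\log R$. The order $\tau\log R$ is optimal. With only two moments, the factor may have to grow linearly with the horizon. For data in the unit ball, independent two-point coordinates of amplitude $O(\sqrt\tau)$ give an upper bound, and this order is also optimal.

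**Keywords:** *multi-stage stochastic programming, distributional robustness, Markov chains, convex order*

**Mathematics Subject Classification:** *90C15; 90C17; 60E15*

## 1 Introduction

Stagewise independence underlies much of the methodology of multi-stage stochastic programming. Li, Sun, Teo, Yu and Zhang [9] adopt it to formulate the nested distributionally robust model

$$
\min_{x_1\in\mathcal X_1}\Big\{c_1^\top x_1+\sup_{\mathbb P_1\in\mathcal P_1}\mathbb E_{\mathbb P_1}\min_{x_2\in\mathcal X_2}\Big[c_2^\top x_2+\cdots+\sup_{\mathbb P_T\in\mathcal P_T}\mathbb E_{\mathbb P_T}\min_{x_{T+1}\in\mathcal X_{T+1}}c_{T+1}^\top x_{T+1}\Big]\Big\}. \tag{1.1}
$$

The random vector $z_t\in\mathbb R^r$ is observed between the decisions $x_t$ and $x_{t+1}$. The polyhedra $\mathcal X_t$ depend on earlier decisions and data, and each $\mathcal P_t$ is a moment ambiguity set in the format of [19]. For three stages, they derive a conic program under affine decision rules.

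Demands, inflows and machine capacities are seldom independent over time. The usual remedy is to fit a time series or a Markov chain and enlarge the state [8]. This requires a model of the transition law, which is the kind of information that (1.1) was designed to avoid. We therefore ask whether the sets $\mathcal P_t$ can be widened so that (1.1) remains a valid bound under dependence, and by how much.

For the variance of a sum, it suffices to multiply by the correlation time. A multi-stage program is more demanding. Its cost is a general convex function of the whole path, its constraints must hold almost surely, and its decisions may not anticipate the data.

The contribution of this paper is to determine the order of the required inflation for hidden Markov data. We consider programs that are jointly convex in decisions and data and whose perfect-information value is never $-\infty$. Policies are fully adaptive. The planner sees only the data and knows only a bound $\tau$ on the relaxation time of the chain.

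1. If the standardized data have $L^q$ norm at most $R$, with $q>2$ and $R\ge6$, it suffices to multiply the covariance bounds by $C_q\tau\log R$ (Theorem 3.1). The factor does not depend on the horizon, the hidden state space, the size of the program or any Lipschitz constant.
2. If the data lie in the unit ball, one may use independent coordinates with values $\pm410\sqrt\tau$ (Theorem 3.2). This bound has compact support, so it can be finite without complete recourse.
3. Both orders are optimal. If only means and variances are bounded, a nonstationary two-state chain with $\tau=1$ requires a factor of at least $T/8$ (Theorem 4.1).

Earlier work on dependence in optimization includes the two-stage price of correlations [1], sensitivity to serial dependence [7], data-driven Markov models [10, 13], and inventory control with martingale demand [20]. The closest probabilistic results involve no intermediate decisions. Naor, Rao and Regev [12] bound moments of sums along a chain with a spectral gap. For bounded scalar functions of a stationary chain, Rao's Hoeffding inequality [15] combines with the subgaussian comparison theorem [16, 18] to give domination by a Gaussian vector in convex order. The coupling supplied by Strassen's theorem [17] may look into the future, however, so it does not transfer policies. We construct nonanticipative couplings, and we allow heavy tails.

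Section 2 gives the assumptions and the comparison lemmas. Section 3 proves the upper bounds. Section 4 contains the lower bounds and a discussion.

## 2 Structural Assumptions on the Ambiguity Sets and the Cost

### 2.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|g\|_s=(\mathbb E|g|^s)^{1/s}$. We put $z_{<t}=(z_1,\dots,z_{t-1})$ and define $z_{\le t}$ similarly.

Suppose that $z_t$ has known mean $\mu_t$ and covariance at most $\Sigma_t\succ0$. We replace it by $\Sigma_t^{-1/2}(z_t-\mu_t)$, so all laws below are centered.

### 2.2 Structure of the ambiguity sets

The maximal correlation $\rho(X,X')$ is the $L^2$ operator norm of $g\mapsto\mathbb E[g(X')\mid X]-\mathbb Eg(X')$. It is symmetric, and it is submultiplicative along a Markov chain.

Let $\tau\ge1$ be an integer. A process $z$ has *relaxation time at most $\tau$* if $z_t=f_t(X_t)$ for a Markov chain on standard Borel spaces with

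$$\rho(X_t,X_{t+\tau})\le\tfrac12\qquad(1\le t\le T-\tau).$$

The chain need not be stationary, reversible or observed. A stationary reversible chain with absolute spectral gap $\gamma$ has relaxation time at most $\lceil1/\gamma\rceil$. A process whose terms are functions of the last $\tau$ independent shocks has relaxation time at most $\tau$.

The dependent models are

$$
\begin{aligned}
\mathcal M(\tau,q,R)&=\{\text{laws with relaxation time}\le\tau:\ \mathbb Ez_t=0,\ \mathbb Ez_tz_t^\top\preceq I,\ \|z_t\|_q\le R\ \ \forall t\},\\
\mathcal B(\tau)&=\{\text{laws with relaxation time}\le\tau:\ \mathbb Ez_t=0,\ |z_t|\le1\ \ \forall t\}.
\end{aligned}
$$

We compare them with

$$\mathcal N(\kappa)=\{\text{laws with }\mathbb E[z_t\mid z_{<t}]=0,\ \mathbb E[z_tz_t^\top\mid z_{<t}]\preceq\kappa I\ \ \forall t\},$$

and with the law $\mathbb U_A$ under which all $rT$ coordinates are independent and uniform on $\{-A,A\}$.

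The convex set $\mathcal N(\kappa)$ consists of the laws obtained by choosing, after each history, a member of a fixed mean–covariance set. These are the choices available to the adversary in (1.1); see [14] for the general theory. We use this policy form of the nested model throughout.

### 2.3 Assumptions on the cost and the policies

The total cost $F(x,z)\in(-\infty,+\infty]$ is convex and lower semicontinuous in $(x,z)$, and $\inf_xF(x,z)>-\infty$ for every $z$. Constraints are expressed by the value $+\infty$.

A *policy* is a map $x=(x_1,\dots,x_{T+1})$ in which $x_t$ is a Borel function of $z_{<t}$. For a set $\mathcal Q$ of laws, let

$$\operatorname{val}(\mathcal Q)=\inf_x\ \sup_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}F(x(z),z),$$

where the infimum is over policies with $\sup_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}|x|<\infty$. Thus one policy must serve every law in $\mathcal Q$.

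This covers linear programs with fixed matrices and right-hand sides affine in $z$. In [9] the matrices multiplying $x_1$ are also affine in $z$. That case is covered by fixing $x_1$, applying our results, and minimizing over $x_1$.

The convex function $\inf_xF(x,\cdot)$ has an affine minorant. Subtracting it changes every expected cost by the same constant, so we assume $F\ge0$.

### 2.4 Related comparison lemmas

A *channel* computes each output $w_t$ from $z_{\le t}$ and from random numbers independent of $z$. It is *unbiased* if $\mathbb E[w\mid z]=z$. A law $\mathbb P$ is *dominated* by $\mathbb W$ if some unbiased channel turns an input with law $\mathbb P$ into an output with law $\mathbb W$. This combines martingale couplings [17] with causal couplings [2].

**Lemma 2.1.** *Let $w$ be the output of an unbiased channel and let $x$ be a policy with $\mathbb E|x(w)|<\infty$. Then $\bar x(z)=\mathbb E[x(w)\mid z]$ is a policy with*

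$$\mathbb EF(\bar x(z),z)\le\mathbb EF(x(w),w),\qquad \mathbb E|\bar x(z)|\le\mathbb E|x(w)|.$$

*In particular, if one unbiased channel maps every law of $\mathcal P$ into $\mathcal Q$, then $\operatorname{val}(\mathcal P)\le\operatorname{val}(\mathcal Q)$.*

*Proof.* Averaging $x_t(w_{<t})$ over the random numbers gives a function of $z_{<t}$. Both inequalities follow from Jensen's inequality. ∎

Some of our channels depend on the input law. The next lemma removes this dependence by the usual minimax argument.

**Lemma 2.2.** *Let $\mathcal Q$ be a convex set of centered laws on a countable set of paths, and suppose that some $\mathbb Q_0\in\mathcal Q$ gives positive probability to every path. If each law in $\mathcal Q$ is dominated by some law in $\mathcal W$, then $\operatorname{val}(\mathcal Q)\le\operatorname{val}(\mathcal W)$.*

*Proof.* Let $v>\operatorname{val}(\mathcal W)$. Choose a policy and $\varepsilon>0$ such that $G=F+\varepsilon|x|$ has expectation at most $v$ under every law in $\mathcal W$. Fix $\delta\in(0,1)$, and let $g_{\mathbb Q}(x)$ be the expectation of $G$ under $(1-\delta)\mathbb Q+\delta\mathbb Q_0$. By Lemma 2.1 applied to $G$, each $\mathbb Q\in\mathcal Q$ admits a policy with $g_{\mathbb Q}(x)\le v$.

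Given $\mathbb Q_1,\dots,\mathbb Q_n\in\mathcal Q$, consider

$$\mathcal A=\{a\in\mathbb R^n:\ \text{some policy has }g_{\mathbb Q_i}(x)\le a_i\text{ for all }i\}.$$

This set is nonempty, convex, upward closed and contained in $\mathbb R^n_+$. If it omitted $(v+\delta,\dots,v+\delta)$, separation would give a probability vector $\lambda$ with $\lambda^\top a\ge v+\delta$ on $\mathcal A$. Mixing $\lambda$ with a small multiple of the uniform vector gives a positive probability vector $\lambda'$ with $\lambda'^\top a>v$ on $\mathcal A$. This contradicts the previous paragraph for $\mathbb Q=\sum_i\lambda_i'\mathbb Q_i$.

The sets $\{x:g_{\mathbb Q}(x)\le v+\delta\}$ therefore have the finite intersection property. They are closed under pointwise convergence by Fatou's lemma. They are compact because $\delta\varepsilon\,\mathbb Q_0(z)|x(z)|\le v+\delta$ for every path $z$. A common point satisfies $\sup_{\mathcal Q}\mathbb EG\le(v+\delta)/(1-\delta)$. Now let $\delta\downarrow0$ and $v\downarrow\operatorname{val}(\mathcal W)$. ∎

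We also use the Riesz–Thorin theorem in the following form. The operator in question has norm at most $2$ on $L^1$ and norm $\rho(X,X')$ on $L^2$.

**Lemma 2.3.** ([3, Theorems 4.1.2 and 5.1.2]) *If $1<s<2$ and $g$ takes values in a Euclidean space, then*

$$\big\|\mathbb E[g(X')\mid X]-\mathbb Eg(X')\big\|_s\le2\rho(X,X')^{2(1-1/s)}\|g(X')\|_s .$$

## 3 Reduction to Stagewise Independent Models

### 3.1 Data with moment bounds

Mixing holds on average, whereas the constraints of $\mathcal N(\kappa)$ must hold after every history. A rare observation may distort forecasts for a long time. We therefore reveal observations only occasionally, and follow each with a silent period long enough for its effect to fade. The silent periods are drawn independently of the data, which keeps the channel unbiased. The remaining predictable part is decomposed into forecast revisions, as in Gordin [5] and McLeish [11].

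Fix $q>2$ and $R\ge6$, and put

$$p=\frac{q+2}{2},\qquad s=\frac qp\in(1,2),\qquad \alpha=\frac p{p-2},\qquad B=8(4R^2)^\alpha,\qquad \eta=\frac1{BR^p}.$$

Let $m$ be the least positive multiple of $\tau$ with $2\cdot2^{-2(1-1/s)m/\tau}\le\eta$. Then

$$m\le C_q'\,\tau\log R, \tag{3.1}$$

where $C'_q$ depends only on $q$. On a block of at most $m$ consecutive stages we write $\operatorname{av}_t=m^{-1}\sum_t$ and $|v|_m=(\operatorname{av}_t|v_t|^2)^{1/2}$.

**Lemma 3.1.** *Let $\mathcal H$ be a $\sigma$-field. Let $d_t$, for $t$ in a block, be random vectors with $\mathbb E[d_t\mid\mathcal H]=0$. Suppose that $c_t=\|\mathbb E[d_td_t^\top\mid\mathcal H]\|_{\rm op}$ satisfies $\operatorname{av}_tc_t\le\bar c$ for a constant $\bar c>0$. Using a fresh random number, set $J=t$ with probability*

$$\pi_t=\frac{\bar c+c_t}{4m\bar c},$$

*and set $J=\infty$ with the remaining probability. Let $w_t=\mathbf 1\{J=t\}\,d_t/\pi_t$. Then the average of $w_t$ over $J$ is $d_t$. Given $\mathcal H$ and the earlier outputs of the block, $w_t$ has mean zero and second moment matrix at most $8m\bar c\,I$.*

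*Proof.* We have $\sum_t\pi_t\le1/2$, and the first assertion is immediate. For the second, condition also on whether $J<t$. If $J<t$, then $w_t=0$. If $J\ge t$, the earlier outputs vanish, and $J$ is independent of $d$ given $\mathcal H$. The conditional probability of $J=t$ is then at most $2\pi_t$. Hence the mean is zero and the second moment matrix is at most $(2c_t/\pi_t)I\preceq8m\bar c\,I$. ∎

Divide the stages into consecutive blocks of length $m$, the last possibly shorter. Select either the odd or the even blocks and renumber them $b=1,2,\dots$. Let $z^b$ and $S_b$ be the data and the hidden states in block $b$, and let $S_0$ be constant. Then $(S_b)$ is a Markov chain with $\rho(S_b,S_{b+1})\le2^{-m/\tau}$.

The next lemma constructs a drift function in the sense of Foster and Lyapunov [6].

**Lemma 3.2.** *For a law in $\mathcal M(\tau,q,R)$ there are functions $V_b=V_b(S_b)\ge0$ with $\mathbb EV_b\le2$ such that, for $j\ge0$ and $k\ge1$,*

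$$\mathbb E[V_{b+j}\mid S_b]\le3+B^{-j}V_b,\qquad \big|\mathbb E[z^{b+k}\mid S_b]\big|_m\le2^{-k}V_b, \tag{3.2}$$

*and, with averages over block $b+1$,*

$$\operatorname{av}_t\big\|\mathbb E[z_tz_t^\top\mid S_b]\big\|_{\rm op}\le1+V_b,\qquad \operatorname{av}_t\mathbb E[|z_t|^p\mid S_b]\le R^p+V_b. \tag{3.3}$$

*Proof.* Write $\Delta_bg=\mathbb E[g\mid S_b]-\mathbb Eg$. By Lemma 2.3 and the Markov property, $\|\Delta_bg\|_s\le\eta^k\|g\|_s$ when $g$ is a function of $S_{b+k}$. Define backwards in $b$

$$V_b=\operatorname{av}_t\big|\Delta_b(z_tz_t^\top)\big|+\operatorname{av}_t\big|\Delta_b|z_t|^p\big|+\sum_{k\ge1}2^k|\Delta_bz^{b+k}|_m+B\,|\Delta_bV_{b+1}|.$$

Here $t$ runs over block $b+1$, and terms beyond the horizon are zero. Since $2s\le ps=q$, the first three terms together have $L^s$ norm at most $\eta R^2+\eta R^p+4\eta R\le1$. Since $B\eta\le1/2$, induction gives $\|V_b\|_s\le2$.

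It follows that $\mathbb E[V_{b+1}\mid S_b]\le2+V_b/B$. Iterating gives the first inequality in (3.2). The other inequalities follow from the definition of $V_b$. ∎

**Lemma 3.3.** *Every finite mixture of countably supported laws in $\mathcal M(\tau,q,R)$ is dominated by a law in $\mathcal N(380^2m)$.*

*Proof.* Apply Lemma 3.2 to each component, and adjoin the index of the component to every $S_b$. The Markov property, the bound $\mathbb EV_b\le2$, and (3.2)–(3.3) then hold for the mixture. The channel will observe neither this index nor the hidden states.

*Step 1: the schedule.* Independently for each selected block, draw a mark $L_b$. It equals $\ell\in\{0,1,\dots\}$ with probability $2^{-\ell}/16$ and is absent otherwise. A mark at block $u$ closes the next $2(L_u+1)$ selected blocks. A block is *free* if no earlier mark closes it, and *inspected* if it is free and marked. The probability $f_b$ that block $b$ is free satisfies

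$$f_b\ge1-\sum_{\ell\ge0}2(\ell+1)2^{-\ell}/16=\tfrac12.$$

Also draw an independent coin $\zeta_b\in\{0,1\}$ with mean $1/(4f_b)\le1/2$.

*Step 2: the record.* We recursively define $\sigma$-fields $\mathcal G_b$ that record what has been revealed. They are trivial for $b\le0$. For $t$ in a free block $b$, let $\ell_t$ be the least $\ell\ge0$ with

$$\mathbb E[V_b\mid\mathcal G_{b-1},z_t]\le B^{\ell+1}.$$

Thus $\ell_t$ is a function of the record and of $z_t$. Put

$$y_t=64\cdot2^{\ell_t}\,\mathbf 1\{L_b=\ell_t\}\,\zeta_b\,z_t$$

on free blocks and $y_t=0$ on closed blocks. Then

$$\mathbb E[y_t\mid\mathcal G_{b-1},z]=\mathbf 1\{b\text{ free}\}\,z_t/f_b. \tag{3.4}$$

Since the marks are independent of $z$, this gives $\mathbb E[y_t\mid z]=z_t$.

Let $\varphi_t=\mathbb E[y_t\mid\mathcal G_{b-1}]$. Apply Lemma 3.1 with $\mathcal H=\mathcal G_{b-1}$, $d_t=y_t-\varphi_t$ and $\bar c=768$; the hypothesis is checked in Step 3. Call the sampled stage $J_b$ and the output $w^{(0)}$.

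A *success* occurs if $b$ is free, $J_b<\infty$, $L_b=\ell_{J_b}$ and $\zeta_b=1$. Let $\mathcal G_b$ be generated by $\mathcal G_{b-1}$, $L_b$, $J_b$, the indicator of success and, in case of success, $z_{J_b}$. The output $w^{(0)}$ in block $b$ is $\mathcal G_b$-measurable. A block that is not inspected leaves the conditional law of the chain unchanged.

*Step 3: conditional moments.* We prove by induction on $b$ that

$$\mathbb E[V_{b-1}\mid\mathcal G_{b-1}]\le4,\quad \mathbb E[V_b\mid\mathcal G_{b-1}]\le4\qquad\text{if $b$ is free}, \tag{3.5}$$

$$\mathbb E[V_{b+j}\mid\mathcal G_b]\le4\ \text{ for all }j\ge L_b+1\qquad\text{if $b$ is inspected}. \tag{3.6}$$

Let $b$ be free. If no earlier block was inspected, (3.5) follows from $\mathbb EV_j\le2$. Otherwise let $u$ be the last inspected block. Then $b-1-u\ge L_u+1$, and (3.6) at $u$ gives (3.5).

Write $\mathbb E'$ for expectation given $\mathcal G_{b-1}$. By (3.3) and (3.5),

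$$\operatorname{av}_t\|\mathbb E'z_tz_t^\top\|_{\rm op}\le5,\qquad\operatorname{av}_t\mathbb E'|z_t|^p\le2R^p.$$

By Markov's inequality, the conditional probability of $\ell_t\ge j$ is at most $4B^{-j}$ for $j\ge1$. Since $2/p+1/\alpha=1$, Hölder's inequality gives

$$\operatorname{av}_t\mathbb E'\big[2^{\ell_t}\mathbf 1\{\ell_t\ge1\}|z_t|^2\big]\le(2R^p)^{2/p}\Big(4\sum_{j\ge1}(2^\alpha/B)^j\Big)^{1/\alpha}\le2R^2\Big(\frac{8\cdot2^\alpha}{B}\Big)^{1/\alpha}=1.$$

Also $\mathbb E'y_ty_t^\top=(64/f_b)\,\mathbb E'[2^{\ell_t}z_tz_t^\top]$. Therefore

$$\operatorname{av}_t\|\mathbb E'd_td_t^\top\|_{\rm op}\le\operatorname{av}_t\|\mathbb E'y_ty_t^\top\|_{\rm op}\le128(5+1)=768,$$

as required in Step 2.

Now suppose that $b$ is inspected. Given $\mathcal G_{b-1}$, the triple $(L_b,J_b,\zeta_b)$ is independent of the chain. After a success, the definition of $\ell_t$ thus gives $\mathbb E[V_b\mid\mathcal G_b]\le B^{L_b+1}$. A failure has probability at least $1/2$ given $(\mathcal G_{b-1},L_b,J_b)$, because of the coin. After a failure we therefore have $\mathbb E[V_b\mid\mathcal G_b]\le8\le B^{L_b+1}$. In both cases (3.2) gives (3.6).

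*Step 4: the predictable part.* Let $\varphi^b$ collect the $\varphi_t$ in block $b$. We claim that

$$\big|\mathbb E[\varphi^b\mid\mathcal G_{b-k}]\big|_m\le8\cdot2^{-k/2}\qquad(k\ge1). \tag{3.7}$$

The marks after block $b-k$ are independent of the chain and of $\mathcal G_{b-k}$ jointly. Hence (3.4) gives

$$\mathbb E[\varphi^b\mid\mathcal G_{b-k}]=f_b^{-1}\,\mathbb P(b\text{ free}\mid\mathcal G_{b-k})\,\mathbb E[z^b\mid\mathcal G_{b-k}].$$

This vanishes if no block up to $b-k$ was inspected. Otherwise let $u\le b-k$ be the last inspected block. The expression vanishes unless $b-u>2(L_u+1)$. In that case $j=u+L_u+1$ satisfies $b-j>(b-u)/2\ge k/2$. By (3.2) and (3.6),

$$\big|\mathbb E[z^b\mid\mathcal G_{b-k}]\big|_m=\big|\mathbb E[z^b\mid\mathcal G_u]\big|_m\le2^{-(b-j)}\,\mathbb E[V_j\mid\mathcal G_u]\le4\cdot2^{-k/2}.$$

This proves (3.7). Since $\mathbb E\varphi^b=0$, we have the finite decomposition

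$$\varphi^b=\sum_{k\ge1}d^{b,k},\qquad d^{b,k}=\mathbb E[\varphi^b\mid\mathcal G_{b-k}]-\mathbb E[\varphi^b\mid\mathcal G_{b-k-1}],\qquad|d^{b,k}|_m\le16\cdot2^{-k/2}.$$

For fixed $k\ge1$, apply Lemma 3.1 in each block to $d^{b,k}$ with $\bar c=256\cdot2^{-k}$, and call the output $w^{(k)}$. Here $\mathcal H$ is generated by $\mathcal G_{b-k-1}$ and the fresh random numbers used for $w^{(k)}$ in earlier blocks. This $\sigma$-field determines all values of $w^{(k)}$ in earlier blocks.

*Step 5: assembly.* Extend each $w^{(k)}$ by zero outside the selected blocks. Its value at stage $t$ uses only $z_{\le t}$ and random numbers. By Lemma 3.1, its law belongs to $\mathcal N(v_k^2)$, where

$$v_0=\sqrt{768}\,\sqrt{8m},\qquad v_k=16\cdot2^{-k/2}\sqrt{8m}\quad(k\ge1).$$

Moreover $\sum_kv_k\le190\sqrt m$, and $\sum_k\mathbb E[w^{(k)}\mid z]=z$ on the selected blocks.

Carry out the construction for both parities. We obtain finitely many processes $w^i$ with constants $v_i$, and $K=\sum_iv_i\le380\sqrt m$. Before stage 1, choose $i$ with probability $v_i/K$, and output $Kw^i/v_i$. This channel is unbiased, and its output law is a mixture of laws in $\mathcal N(K^2)$. ∎

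We can now prove the main result.

**Theorem 3.1.** *For every $q>2$ there is a constant $C_q$ such that, for all $T,r,\tau\ge1$, all $R\ge6$ and every cost $F$ as in Section 2.3,*

$$\operatorname{val}\big(\mathcal M(\tau,q,R)\big)\le\operatorname{val}\big(\mathcal N(C_q\,\tau\log R)\big).$$

*Proof.* Round each coordinate of $z_t$, independently and without bias, to an adjacent multiple of $r^{-1/2}$. The result $\bar z_t$ satisfies $|\bar z_t-z_t|\le1$. Hence $\mathbb E\bar z_t\bar z_t^\top\preceq2I$ and $\|\bar z_t\|_q\le R+1$. The chain $(X_t,\bar z_t)$ has the same maximal correlations as $X$ at positive lags, because the roundings are independent given $X$. Thus the law of $\bar z/2$ belongs to $\mathcal M(\tau,q,R)$.

Let $\mathcal Q$ be the convex hull of the laws of all processes $\bar z$ on this lattice for which $\bar z/2$ has a law in $\mathcal M(\tau,q,R)$. It contains a law of full support: take independent symmetric vectors with rapidly decaying tails and most of their mass at zero. Lemma 2.1 gives $\operatorname{val}(\mathcal M(\tau,q,R))\le\operatorname{val}(\mathcal Q)$. Lemmas 3.3 and 2.2 give $\operatorname{val}(\mathcal Q)\le\operatorname{val}(\mathcal N(760^2m))$. Now use (3.1). ∎

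### 3.2 Bounded data

For bounded data we replace each block by random signs that preserve its mean but reveal little about it. Unbiased randomizations with bounded likelihood ratios are familiar from local privacy [4]. We need one that can be run coordinate by coordinate.

**Lemma 3.4.** *For each $a\in\mathbb R^n$ with $|a|\le1$ there is a law on $\{-1,1\}^n$ with mean $a/24$ whose density with respect to the uniform law $U$ lies in $[3/4,5/4]$. The law of its first $i$ coordinates depends only on $a_1,\dots,a_i$.*

*Proof.* Let $\sigma_1,\dots,\sigma_n$ be the coordinates and let $D_0=1$. Recursively set

$$E_i=\{|D_j-1|\le\tfrac18\ \ \forall j<i\},\qquad\theta_i=\frac{a_i}{24\,U(E_i)},\qquad D_i=D_{i-1}+\theta_i\sigma_i\mathbf 1_{E_i}.$$

Under $U$, the sequence $D_i$ is a martingale. If $U(E_j)\ge1/2$ for all $j\le i$, then $|\theta_j|\le|a_j|/12$. The maximal inequality then gives $U(E_{i+1}^c)\le64/144<1/2$. So the recursion is well defined, and $|D_i-1|\le1/8+1/12<1/4$.

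Take $D_n$ as the density. The first $i$ coordinates have density $D_i$, and $\mathbb E_U[D_n\sigma_i]=\theta_iU(E_i)=a_i/24$. ∎

**Theorem 3.2.** *For all $T,r,\tau\ge1$ and every cost $F$ as in Section 2.3,*

$$\operatorname{val}\big(\{\mathbb U_{1/\sqrt r}\}\big)\le\operatorname{val}\big(\mathcal B(\tau)\big)\le\operatorname{val}\big(\{\mathbb U_{410\sqrt\tau}\}\big).$$

*Proof.* The first inequality holds because $\mathbb U_{1/\sqrt r}\in\mathcal B(\tau)$.

For the second, divide the stages into consecutive blocks of length $2\tau$, and now use all blocks. In block $b$, generate a sign vector $Y_b$ by Lemma 3.4 with $a=z^b/\sqrt{2\tau}$. The map $z\mapsto24\sqrt{2\tau}\,Y$ is an unbiased channel that does not depend on the input law. We claim that $\mathbb EY_b=0$ and

$$\operatorname{law}(Y_b\mid Y_{<b})\le2U,\qquad\big|\mathbb E[Y_{b+k}\mid Y_{\le b}]\big|\le\beta_k:=\frac{\min\{1,4^{2-k}\}}{24}\quad(k\ge1). \tag{3.8}$$

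Only the last bound needs proof. Let $X$ and $X'$ be the states at the first stages of blocks $b$ and $b+1$, so that $\rho(X,X')\le1/4$. Fix observed signs. Let $h_b$ be the density of $X$ given $Y_{<b}$ with respect to its unconditional law. Let $g\in[3/4,5/4]$ be the density of Lemma 3.4 at the observed $Y_b$, viewed as a function of the hidden states. Bayes' rule and the Markov property give

$$h_{b+1}(X')=\frac{\mathbb E[h_b(X)g\mid X']}{\mathbb E[h_b(X)g]}.$$

Writing $g=1+(g-1)$, we obtain

$$\|h_{b+1}\|_2\le\tfrac43\big(1+\tfrac14\|h_b\|_2+\tfrac14\|h_b\|_2\big).$$

Since $h_1=1$, it follows that $\|h_b\|_2\le4$ for every $b$. Given $Y_{\le b}$, the first state of block $b+k$ therefore has a density within $4\cdot4^{-(k-1)}$ of $1$ in $L^2$. The vector $z^{b+k}/\sqrt{2\tau}$ is centered and has norm at most one. The Cauchy–Schwarz inequality now proves (3.8).

The centered sign laws that satisfy (3.8) form a convex set containing the uniform law. By Lemmas 2.1 and 2.2, it remains to show that each of them is dominated by $\mathbb U_A$ for every $A\ge12$. This suffices because $12\cdot24\sqrt2<410$.

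Write $Y_b=\sum_{k\ge0}d^{b,k}$, where

$$d^{b,k}=\mathbb E[Y_b\mid Y_{\le b-k}]-\mathbb E[Y_b\mid Y_{<b-k}].$$

Fix $k$. If $k=0$, let $\xi_b=Y_b$. If $k\ge1$, generate $\xi_b$ by Lemma 3.4 with $a=d^{b,k}/(2\beta_k)$. In either case, the law $\lambda_b$ of $\xi_b$ given $Y_{<b-k}$ is at most $2U$.

At the start of block $b$, toss a fair coin. On heads, output $\xi_b$. On tails, output a fresh sample from the probability law $2U-\lambda_b$. Given $Y_{<b-k}$ and the random numbers of earlier blocks, the output is uniform. These variables determine all earlier outputs, so the whole output has law $\mathbb U_1$. Its conditional mean given $Y$ is $d^{b,0}/2$ if $k=0$, and $d^{b,k}/(96\beta_k)$ if $k\ge1$.

Finally, $2+96\sum_{k\ge1}\beta_k=34/3<A$. Choose channel $0$ with probability $2/A$ and channel $k\ge1$ with probability $96\beta_k/A$. With the remaining probability, output independent uniform signs. Multiplying the output by $A$ gives the required unbiased channel. ∎

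## 4 Sharpness of the Bounds

### 4.1 A reserve allocation example

A planner holds one unit of a reserve. After observing a demand surge, she may spend part of the reserve to reduce the shortage. Under the nested model a second large surge is very unlikely, so she can spend everything on the first. Under Markov dependence a surge may be followed by larger ones, and the reserve must be divided.

**Theorem 4.1.** *Let $n,\tau\ge1$ be integers, $T=n\tau$ and $r=1$. There are a linear program with fixed recourse and a centered law $\mathbb P$, generated by a nonstationary two-state chain, such that:*

*(a) $\mathbb P$ has relaxation time at most $\tau$, $\mathbb Ez_t^2\le1$ and $|z_t|\le6^n$;*

*(b) $\operatorname{val}(\mathcal N(\kappa))<\operatorname{val}(\{\mathbb P\})$ whenever $\kappa<T/8$.*

*Proof.* Put $M_j=3n2^j$ and $p_j=M_j^{-2}$ for $j=1,\dots,n$. Let $X_j\in\{0,1\}$ be a chain with $\mathbb P(X_1=1)=p_1$. State $1$ persists with probability $1/4$, and state $0$ is absorbing. Then $\mathbb P(X_j=1)=p_j$ and

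$$\rho(X_j,X_{j+1})=\sqrt{\frac{p_{j+1}(1-p_j)}{p_j(1-p_{j+1})}}\le\frac12.$$

Divide the horizon into $n$ runs of $\tau$ stages. Throughout run $j$, let the state be $X_j$ and let $z_t=M_j(X_j-p_j)$. This gives (a).

Let $\bar z_j$ be the average of the data in run $j$. After that run the planner chooses $a_j$ and $y_j$ in the program

$$\min\ \sum_{j=1}^nM_jy_j\quad\text{s.t.}\quad y_j\ge\bar z_j-\frac{M_j}4-\frac{nM_j}4a_j,\quad y_j\ge0,\quad a_j\ge0,\quad\sum_{j=1}^na_j\le1.$$

Consider any policy that is feasible under $\mathbb P$. On the event $X_j=1$ the history is determined, so $a_j$ equals a number $a_j^*$. The event $X_n=1$ has positive probability, so $\sum_ja_j^*\le1$. Since $p_j\le1/4$, the expected cost is at least

$$\sum_jp_jM_j^2\Big(1-p_j-\frac14-\frac{na_j^*}4\Big)\ge\sum_j\Big(\frac12-\frac{na_j^*}4\Big)\ge\frac n4.$$

Now consider a law in $\mathcal N(\kappa)$, and put $v=\kappa/\tau<n/8$. Given the earlier runs, $\bar z_j$ has second moment at most $v$. Use the policy that sets $a_j=1$ at the first $j$ with $\bar z_j>M_j/4$, sets $a_j=0$ otherwise, and takes each $y_j$ minimal.

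We use the inequality $(w-u)^+\le w^2/(4u)$ for $u>0$. If the reserve is still available, then $y_j\le(\bar z_j-nM_j/4)^+$, so the conditional expected cost of run $j$ is at most $v/n$. If it has been spent, that cost is at most $v$. The probability that it is ever spent is at most $\sum_j16v/M_j^2\le1/n$. Hence the total expected cost is at most $2v<n/4$. ∎

**Corollary 4.1.** *Fix $q>2$ and $R\ge6$. Let $\kappa^*$ be the infimum of the $\kappa$ for which $\operatorname{val}(\mathcal M(\tau,q,R))\le\operatorname{val}(\mathcal N(\kappa))$ holds for all horizons, all dimensions and all costs as in Section 2.3. Then*

$$\tfrac18\,\tau\lfloor\log_6R\rfloor\le\kappa^*\le C_q\,\tau\log R.$$

*The same bounds hold if only linear programs are considered.*

*Proof.* Combine Theorem 3.1 with Theorem 4.1 for $n=\lfloor\log_6R\rfloor$. ∎

### 4.2 Comparisons and discussions

The order in Theorem 3.2 is also optimal. Take $r=1$ and $T=\tau$, let all $z_t$ equal one random sign, and let the cost be $|\sum_tz_t|$. Its expectation is $\tau$, whereas under $\mathbb U_A$ it is at most $A\sqrt\tau$. Thus $A\ge\sqrt\tau$ is necessary.

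With only two moments, mixing does not improve the order of the worst-case inflation. For any centered process with $\mathbb Ez_tz_t^\top\preceq I$, reveal at most one stage, choosing each with probability $1/(2T)$, and multiply its value by $2T$. The proof of Lemma 3.1 shows that the output law lies in $\mathcal N(4T)$. So the factor $4T$ covers arbitrary dependence, while Theorem 4.1 requires $T/8$ already for $\tau=1$.

| Information besides the means and $\tau$ | Comparison model | Optimal order of variance inflation |
|---|---|---|
| Covariance bounds | nested mean–covariance | $T$ |
| Covariance bounds and $\Vert z_t\Vert_q\le R$, for fixed $q>2$ | nested mean–covariance | $\tau\log R$ |
| Support in the unit ball | independent two-point coordinates | $\tau$ |

Table 4.1: The price of hidden Markov dependence (the last two rows are worst cases over all horizons)

If every standardized coordinate has $L^q$ norm at most $\sigma$, then $\|z_t\|_q\le\sigma\sqrt r$. For fixed $q$ and $\sigma$, the factor in Theorem 3.1 is therefore $O(\tau\log 2r)$. If $F$ is positively homogeneous, rescaling policies gives $\operatorname{val}(\mathcal N(\kappa))=\sqrt\kappa\,\operatorname{val}(\mathcal N(1))$. For such costs, the worst-case value under unknown Markov dependence is at most $\sqrt{C_q\tau\log R}$ times that of the uninflated nested model.

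The results have three limitations. The constants are large and have not been optimized. The inflated model must have a finite value for the bound to be informative, which for Theorem 3.1 requires recourse against unbounded data. Finally, the common policy comes from a minimax argument, and we give no efficient algorithm for it. The cost guarantee itself can be obtained without that policy: any upper bound on the inflated stagewise independent model is also an upper bound on the worst-case value over the corresponding class of hidden Markov laws.
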